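# The Cost of Common Knowledge in the Epistemic Logic of Categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The epistemic logic of categories is a non-distributive modal logic whose common knowledge operator singles out the typical members of a category. We determine the complexity and the countermodel size of its minimal normal version, for every fixed finite set of agents and every family of coalitions in which some coalition has at least two members. With a single coalition, the logic is PSPACE-complete, it is coNEXPTIME-complete if subformulas may be shared, and it needs exponentially large countermodels. If the nonempty intersections of coalitions form a poset of height $h\ge 1$, the logic is co-$h$-NEXPTIME-complete, and countermodels of $h$-fold exponential size are necessary and sufficient. The corresponding classical logics are all in EXPTIME.

## 1 Introduction

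Whether an object is typical of a category depends on an audience: its members must place the object in the category, must take each other to do so, and so on. Conradie, Frittella, Palmigiano, Piazzai, Tzimoulis and Wijnberg [5, 6] formalize this idea with a common knowledge operator $C$ on the concept lattice of a database of objects and features. In [6], they axiomatize the resulting logic $\mathbf L_C$, approach its completeness through finite countermodels, and grade atypicality by the number of epistemic iterations needed to expose it. They leave its computational properties, and the addition of other fixed points such as individual introspection, to further work.

There is reason to hope for small countermodels and fast algorithms, since without fixed points the absence of distributivity makes modal reasoning polynomial [1]. The present paper shows that common knowledge reverses this advantage. With two or more agents, no construction gives $\mathbf L_C$ countermodels of polynomial size. Once audiences may contain sub-audiences, each level of nesting costs exactly one exponential. In particular, with an operator for every coalition of $m\ge2$ agents, derivability is co-$(m-1)$-NEXPTIME-complete. From three agents on, this logic is therefore provably harder than its classical counterpart.

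**Structure of the paper.** Section 2 reviews earlier results and the techniques we borrow. Section 3 defines the logics. Section 4 states the results, and Section 5 lists questions left open. The proofs are in the appendix.

## 2 Extant results and techniques

### 2.1 Extant results

**Distributive logics.** Classical multi-agent logic with common knowledge is EXPTIME-complete [11]. With operators for arbitrary coalitions, its minimal normal version is a fragment of propositional dynamic logic, so it stays in EXPTIME and has singly exponential countermodels [8, 14]. Several intuitionistic logics of common knowledge are also in EXPTIME [18].

**Non-distributive logics.** Cut elimination and the finite model property for basic lattice-based logics are proved in [10]. For the associated description logic without fixed points, [1] decides ABox consistency in polynomial time and builds models of polynomial size. Game semantics and bisimulations for a non-distributive $\mu$-calculus are developed in [7]. We know of no earlier complexity classification of $\mathbf L_C$ or of its versions with coalitions.

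### 2.2 Extant techniques

Our calculus combines Whitman's rules for lattices [17], display-style modal rules, and an $\omega$-rule of the kind suggested in [6]. Its countermodels adapt the frames of [9, 10], and its translation into the axiomatic system uses derivatives in the style of Brzozowski [3].

Proof search in this calculus operates a queue. Related games occur in buffered simulation, where they are PSPACE- or EXPTIME-complete [12]. Our lower bound uses Stockmeyer's nested counters [15]; games which check such counters have been used for pushdown systems [4, 13]. The new points are that non-distributive joins can control the queue, and that the intersections of coalitions determine exactly how deeply counters can be nested.

## 3 Epistemic logic of categories with coalitions

**Language and logic.** Fix a countably infinite set of atoms, a finite set $\mathsf{Ag}$ of agents, and a family $\mathcal G$ of nonempty subsets of $\mathsf{Ag}$, called *coalitions*. Formulas are given by
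$$\varphi::=\bot\mid\top\mid p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\Box_i\varphi\mid C_G\varphi\qquad(i\in\mathsf{Ag},\ G\in\mathcal G).$$
The logic $\mathbf L_{\mathcal G}$ is a set of sequents $\varphi\vdash\psi$. It has the axioms and rules of bounded lattices, including cut and substitution. Each $\Box_i$ and each $C_G$ is monotone and preserves $\top$ and $\wedge$. Finally, it has the following axioms and induction rule:
$$C_Gp\vdash\Box_ip\wedge\Box_iC_Gp\quad(i\in G),\qquad\qquad
\frac{\chi\vdash\Box_i\varphi\quad\chi\vdash\Box_i\chi\quad(\text{all }i\in G)}{\chi\vdash C_G\varphi}.$$
The logic $\mathbf L_C$ of [6] is the case $\mathcal G=\{\mathsf{Ag}\}$. For a word $w=i_1\cdots i_r$, we write $\Box_w$ for $\Box_{i_1}\cdots\Box_{i_r}$. The empty word is $\epsilon$.

**Interpretation in enriched formal contexts.** Let $A$ and $X$ be sets of *objects* and *features*. For $R\subseteq A\times X$, put
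$$R^\uparrow[B]=\{x\mid aRx\text{ for all }a\in B\},\qquad R^\downarrow[Y]=\{a\mid aRx\text{ for all }x\in Y\}.$$
Given $I\subseteq A\times X$, a *concept* is a pair $(B,Y)$ with $Y=I^\uparrow[B]$ and $B=I^\downarrow[Y]$. We call $B$ its *extension* and $Y$ its *description*; such sets are *Galois-stable*. Concepts form a complete lattice under inclusion of extensions. A relation $R$ is *$I$-compatible* if all sets $R^\uparrow[\{a\}]$ and $R^\downarrow[\{x\}]$ are Galois-stable.

A *model* consists of $(A,X,I)$, an $I$-compatible relation $R_i$ for each agent, and a valuation $V$ of atoms as concepts. The concept $\Box_i(B,Y)$ has extension $R_i^\downarrow[Y]$. By [6, Lemmas 1, 3 and 4], $\Box_i$ preserves all meets, and sends the concept generated by a feature $x$ to the concept with extension $R_i^\downarrow[\{x\}]$. The valuation extends homomorphically, with
$$V(C_G\varphi)=\bigwedge_{w\in G^+}\Box_wV(\varphi).$$
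Thus $C_{\{i\}}p$ is the introspection fixed point $\nu Z.\Box_i(Z\wedge p)$ mentioned in [6]. A *countermodel* of $\varphi\vdash\psi$ is a model in which $V(\varphi)\not\le V(\psi)$. Since the boxes preserve all meets, $\mathbf L_{\mathcal G}$ is sound.

## 4 Core notions and main results

### 4.1 Core notions

**Height.** An *overlap* is a nonempty intersection of one or more coalitions. The *height* of $\mathcal G$ is the largest $h$ for which there is a chain of overlaps $K_0\subsetneq\dots\subsetneq K_h$. For instance, the family $\{\{1,2,3\},\{1,2,4\},\{1,3,4\}\}$ has height 2.

**Size.** We treat two conventions together. Each fixes the *size* of a sequent and a number $h$.

* *Length convention.* The size is the number of symbol occurrences, and $h$ is the height of $\mathcal G$.
* *Sharing convention.* Sequents are given as directed acyclic graphs, the size is the number of distinct subformulas, and $h$ is the height of $\mathcal G\cup\{\{i\}\mid i\in\mathsf{Ag}\}$.

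Put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-NEXPTIME is nondeterministic time $\exp_k(n^{O(1)})$. Reductions are polynomial-time many-one, and implicit constants may depend on $\mathsf{Ag}$ and $\mathcal G$.

### 4.2 Main results

The following theorems hold under either convention, assuming that some coalition has at least two members.

**Theorem 1 (Complexity).** *Derivability in $\mathbf L_{\mathcal G}$ is PSPACE-complete if $h=0$, and co-$h$-NEXPTIME-complete if $h\ge1$.*

**Theorem 2 (Countermodels).** *Let $k=\max(h,1)$.*

1. *Every underivable sequent of size $n$ has a countermodel with at most $\exp_k(n^{O(1)})$ objects and features.*
2. *For each $n\geq 1$ there is an underivable sequent of size $O(n^2)$ all of whose countermodels have at least $\exp_k(n)$ objects and at least $\exp_k(n)$ features.*

The third theorem says how many rounds of the typicality test of [6] must be verified before typicality follows.

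**Theorem 3 (Epistemic iterations).**

1. *There is a bound $\ell(n)=\exp_h(O(n^3))$ such that, if $\alpha$ has size at most $n$ and $\alpha\vdash\Box_w\beta$ is derivable for all $w\in G^+$ with $|w|\le\ell(n)$, then $\alpha\vdash C_G\beta$ is derivable.*
2. *If $h\ge1$, there are a coalition $\Gamma$ and formulas $\alpha_n,\beta_n$ of size $O(n^2)$ such that $\alpha_n\vdash\Box_w\beta_n$ is derivable for all $w\in\Gamma^+$ with $|w|\le\exp_h(n)$, but $\alpha_n\vdash C_\Gamma\beta_n$ is not.*

**Corollary 1.** *With $m\ge2$ agents, derivability is complete for the following classes.*

| Operators | Length | Sharing |
|---|---|---|
| $C$ alone, i.e. $\mathbf L_C$ | PSPACE | coNEXPTIME |
| $C$ and one $C_{\{i\}}$ | coNEXPTIME | coNEXPTIME |
| all $C_G$ | co-$(m-1)$-NEXPTIME | co-$(m-1)$-NEXPTIME |

*By the time hierarchy theorem, the logic with all $C_G$ is outside EXPTIME for $m\ge3$, and is not elementary if the set of agents is part of the input.*

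## 5 Conclusions and further directions

The height of the family of coalitions determines the complexity of the logic and the number of exponentials in its countermodel bound. The lower bounds apply to every decision procedure and to every construction of enriched formal contexts. Two kinds of variation are not covered.

**Epistemic axioms.** Our proofs concern minimal normal boxes. Axioms such as $\Box_ip\vdash p$ or $\Box_ip\vdash\Box_i\Box_ip$ allow the queue to be rewritten, and both bounds would need new arguments.

**Restricted languages.** The lower bounds use an unbounded supply of atoms and a coalition with two members. We have not classified the logics with boundedly many atoms or with singleton coalitions only.

## References

[1] I. van der Berg, A. De Domenico, G. Greco, K. Manoorkar, A. Palmigiano & M. Panettiere (2023): *Non-distributive description logic*. arXiv:2307.09561.

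[2] E. Börger, E. Grädel & Y. Gurevich (1997): *The Classical Decision Problem*. Springer.

[3] J. Brzozowski (1964): *Derivatives of regular expressions*. J. ACM 11.

[4] T. Cachat & I. Walukiewicz (2007): *The complexity of games on higher order pushdown automata*. arXiv:0705.0262.

[5] W. Conradie, S. Frittella, A. Palmigiano, M. Piazzai, A. Tzimoulis & N. Wijnberg (2016): *Categories: how I learned to stop worrying and love two sorts*. arXiv:1604.00777.

[6] W. Conradie, S. Frittella, A. Palmigiano, M. Piazzai, A. Tzimoulis & N. Wijnberg (2017): *Toward an epistemic-logical theory of categorization*. TARK 2017, arXiv:1707.08743.

[7] Y. Ding, K. Manoorkar, M. Panettiere, A. Tzimoulis & R. Wang (2023): *Game semantics for non-distributive modal μ-calculus*. arXiv:2310.13944.

[8] M. Fischer & R. Ladner (1979): *Propositional dynamic logic of regular programs*. J. Comput. Syst. Sci. 18.

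[9] N. Galatos & P. Jipsen (2013): *Residuated frames with applications to decidability*. Trans. AMS 365.

[10] G. Greco, P. Jipsen, F. Liang, A. Palmigiano & A. Tzimoulis (2018): *Algebraic proof theory for LE-logics*. arXiv:1808.04642.

[11] J. Halpern & Y. Moses (1992): *A guide to completeness and complexity for modal logics of knowledge and belief*. Artificial Intelligence 54.

[12] M. Hutagalung, M. Lange & E. Lozes (2014): *Buffered simulation games for Büchi automata*. arXiv:1405.5609.

[13] R. Meyer & S. van der Wall (2020): *On the complexity of multi-pushdown games*. FSTTCS 2020, LIPIcs 182.

[14] V. Pratt (1980): *A near-optimal method for reasoning about action*. J. Comput. Syst. Sci. 20.

[15] L. Stockmeyer (1974): *The complexity of decision problems in automata theory and logic*. PhD thesis, MIT.

[16] L. Stockmeyer & A. Meyer (1973): *Word problems requiring exponential time*. STOC 1973.

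[17] P. Whitman (1941): *Free lattices*. Ann. of Math. 42.

[18] L. Zenger (2026): *Intuitionistic common knowledge*. arXiv:2605.00523.

## A Proofs

Section A.1 gives a cut-free calculus, from which Section A.2 derives the upper bounds. Section A.3 translates operations on a queue into sequents. Section A.4 proves the lower bounds for $h=0$, and Sections A.5 and A.6 prove them for $h\ge1$.

### A.1 A cut-free calculus

Write $[L]$ for $\Box_i$ when $L=\{i\}$, and for $C_G$ when $L=G^+$. The calculus proves triples $(\alpha,w,\beta)$ with $w\in\mathsf{Ag}^*$. Its axioms are $(p,\epsilon,p)$, $(\bot,w,\beta)$ and $(\alpha,w,\top)$. Its *left rules* are
$$\frac{(\alpha_j,w,\beta)}{(\alpha_1\wedge\alpha_2,w,\beta)}\qquad
\frac{(\alpha_1,w,\beta)\quad(\alpha_2,w,\beta)}{(\alpha_1\vee\alpha_2,w,\beta)}\qquad
\frac{(\alpha,v,\beta)}{([L]\alpha,uv,\beta)}\ (u\in L),$$
and its *right rules* are
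$$\frac{(\alpha,w,\beta_j)}{(\alpha,w,\beta_1\vee\beta_2)}\qquad
\frac{(\alpha,w,\beta_1)\quad(\alpha,w,\beta_2)}{(\alpha,w,\beta_1\wedge\beta_2)}\qquad
\frac{(\alpha,wu,\beta)\ \text{ for all }u\in L}{(\alpha,w,[L]\beta)}.$$
We write $\alpha\Rightarrow_w\beta$ if $(\alpha,w,\beta)$ is provable. A *refutation* is a set $S$ of triples which contains no axiom, and which contains a premise of every rule instance whose conclusion it contains. The unprovable triples form a refutation.

**Lemma 1.** *If a refutation $S$ contains $(\varphi,w,\psi)$, then $\varphi\vdash\Box_w\psi$ has a countermodel with*
$$A=\{(\alpha,u)\mid \exists v,\beta\ (\alpha,uv,\beta)\in S\},\qquad X=\{(v,\beta)\mid\exists \alpha,u\ (\alpha,uv,\beta)\in S\}.$$

*Proof.* Put $(\alpha,u)\,I\,(v,\beta)$ iff $(\alpha,uv,\beta)\notin S$, and $(\alpha,u)\,R_i\,(v,\beta)$ iff $(\alpha,uiv,\beta)\notin S$. Let $\mathbf a(\alpha,u)$ be the concept generated by $(\alpha,u)$ if this pair is in $A$, and $\bot$ otherwise. Let $\mathbf x(v,\beta)$ be the concept generated by $(v,\beta)$ if this pair is in $X$, and $\top$ otherwise.

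The set $R_i^\uparrow[\{(\alpha,u)\}]$ is the description of $\mathbf a(\alpha,ui)$, and $R_i^\downarrow[\{(v,\beta)\}]$ is the extension of $\mathbf x(iv,\beta)$. Hence $R_i$ is $I$-compatible. Moreover, for all pairs,
$$\Box_i\mathbf x(v,\beta)=\mathbf x(iv,\beta),\qquad \mathbf a(\alpha,u)\le\mathbf x(v,\beta)\iff(\alpha,uv,\beta)\notin S.$$
(If $(v,\beta)\notin X$, then $(iv,\beta)\notin X$, and both sides of the identity are $\top$.)

Write $\mathbf a(\alpha)=\mathbf a(\alpha,\epsilon)$ and $\mathbf x(\beta)=\mathbf x(\epsilon,\beta)$. The complement of $S$ contains the axioms and is closed under the rules. Every concept is a meet of concepts $\mathbf x(v,\beta)$, and boxes preserve meets. So the axiom for $\bot$ and the left rules give
$$\mathbf a(\bot)=\bot,\quad \mathbf a(\alpha_1\wedge\alpha_2)\le\mathbf a(\alpha_j),\quad \mathbf a(\alpha_1\vee\alpha_2)\le\mathbf a(\alpha_1)\vee\mathbf a(\alpha_2),\quad \mathbf a([L]\alpha)\le\bigwedge_{u\in L}\Box_u\mathbf a(\alpha).$$
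Every concept is also a join of concepts $\mathbf a(\alpha,u)$. So the axiom for $\top$ and the right rules give
$$\mathbf x(\top)=\top,\quad \mathbf x(\beta_j)\le\mathbf x(\beta_1\vee\beta_2),\quad \mathbf x(\beta_1)\wedge\mathbf x(\beta_2)\le\mathbf x(\beta_1\wedge\beta_2),\quad\bigwedge_{u\in L}\Box_u\mathbf x(\beta)\le\mathbf x([L]\beta).$$
Put $V(p)=\mathbf a(p)$, which is below $\mathbf x(p)$. By induction, $\mathbf a(\chi)\le V(\chi)\le\mathbf x(\chi)$ for every $\chi$. Thus $V(\varphi)\le\Box_wV(\psi)$ would give $\mathbf a(\varphi)\le\mathbf x(w,\psi)$, contradicting $(\varphi,w,\psi)\in S$. ∎

**Lemma 2.** *If $\alpha\Rightarrow_w\beta$, then $\alpha\vdash\Box_w\beta$ is derivable in $\mathbf L_{\mathcal G}$.*

*Proof.* Define formulas $\partial_w\alpha$ as follows. Put $\partial_\epsilon\alpha=\alpha$. For $w\ne\epsilon$, let $\partial_w$ send atoms to $\top$, fix the constants, and commute with $\wedge$ and $\vee$. Let $\partial_w[L]\alpha$ be the conjunction of all $\partial_v\alpha$ with $w\in Lv$, with the extra conjunct $C_G\alpha$ if $[L]=C_G$ and $w\in G^+$. The empty conjunction is $\top$.

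(a) *For fixed $\alpha$, there are finitely many $\partial_w\alpha$ up to interderivability.* This follows by induction on $\alpha$, since finitely many formulas have finitely many inequivalent conjunctions.

(b) *The sequent $\partial_w\alpha\vdash\Box_i\partial_{wi}\alpha$ is derivable.* We use induction on $\alpha$. The non-modal cases follow from the normality of $\Box_i$. For $[L]\alpha$, consider the conjuncts of $\partial_{wi}[L]\alpha$ separately. A conjunct $\partial_{vi}\alpha$ with $w\in Lv$ is handled by the induction hypothesis. The remaining conjuncts, $\alpha$ and possibly $C_G\alpha$, occur only if $wi\in L$. In that case $[L]\alpha$ is a conjunct of $\partial_w[L]\alpha$, and either $[L]=\Box_i$ or the axiom for $C_G$ applies.

(c) *If $\alpha\Rightarrow_w\beta$, then $\partial_w\alpha\vdash\beta$ is derivable.* We use induction on the proof. The right rule for $\Box_i$ follows from (b), and all other cases are immediate except the right rule for $C_G$. There we have $\partial_{wu}\alpha\vdash\beta$ for all $u\in G^+$. By (a), we can form $\chi=\bigvee_{u\in G^*}\partial_{wu}\alpha$. By (b), $\chi\vdash\Box_i\chi$ and $\chi\vdash\Box_i\beta$ for $i\in G$. The induction rule gives $\partial_w\alpha\vdash\chi\vdash C_G\beta$.

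Now (b) and (c) yield $\alpha\vdash\Box_w\partial_w\alpha\vdash\Box_w\beta$. ∎

Together with soundness, these lemmas give:

**Proposition 1.** *$\alpha\Rightarrow_w\beta$ iff $\alpha\vdash\Box_w\beta$ is derivable iff $\alpha\vdash\Box_w\beta$ has no countermodel.*

**Remark.** This includes the completeness theorem for $\mathbf L_C$ stated in [6]. We have given a separate proof because the relations of the finite quotient in [6, Section A.4] need not be $I$-compatible. In the notation used there, take the sequent $\Box_ip\vee\Box_iq\vdash p$, and let $x$ be the ideal generated by $p\vee q$. Every member of $\overline x=x\cap\Phi$ has a conjunct $p$, $q$ or $\bot$. Hence $R_i^\downarrow[\overline x]$ contains the objects generated by $\Box_ip$ and by $\Box_iq$, but omits the one generated by $\Box_ip\vee\Box_iq$, which lies in their Galois closure.

### A.2 Upper bounds

Under the sharing convention, add all singletons to $\mathcal G$ for this subsection. By Proposition 1 this does not affect derivability. Under both conventions, $h$ is now the height of $\mathcal G$.

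Fix a formula $\varphi$ of size at most $n$ and an overlap $K$. Call a modality *fast* if it is $C_G$ with $K\subseteq G$, and *slow* otherwise. Define sets of words by
$$W(\alpha\wedge\alpha')=W(\alpha\vee\alpha')=W(\alpha)\cup W(\alpha'),\qquad W([L]\alpha)=\{\epsilon\}\cup L\,W(\alpha)\ \text{ for slow }[L],$$
and $W(\alpha)=\{\epsilon\}$ in all other cases. Let $W_K$ be the union of $W(\alpha)$ over the subformulas $\alpha$ of $\varphi$. Each $L$ is closed under nonempty factors, so $W_K$ is closed under suffixes.

**Lemma 3.** *Let $t,z\in K^*$ with $t\notin W_K$, and suppose that every suffix of $t$ lying in $W_K$ is a suffix of $tz$. Then $\alpha\Rightarrow_{xty}\beta$ implies $\alpha\Rightarrow_{xtzy}\beta$, for all subformulas $\alpha$ of $\varphi$, all words $x,y$ and all $\beta$.*

*Proof.* Since $xt\notin W_K$, it suffices to prove the following for all suffixes $s$ of $xt$ and all $\alpha,y,\beta$:
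$$\text{if } s\notin W(\alpha)\text{ and }\alpha\Rightarrow_{sy}\beta,\text{ then }\alpha\Rightarrow_{szy}\beta.$$
We use induction on the proof. As $s\neq\epsilon$, the atomic axiom does not occur. The other axioms, the right rules and the left lattice rules are immediate. So let $\alpha=[L]\alpha'$ and $sy=uv$, with $u\in L$ and $\alpha'\Rightarrow_v\beta$.

Suppose that $[L]$ is slow. Then $s$ is not a prefix of $u$, since otherwise $s\in L\subseteq W(\alpha)$. Thus $s=us'$ with $s'\notin W(\alpha')$. Apply the induction hypothesis and then the same rule.

Suppose that $[L]$ is fast. If $u=sy'$, then $szy'\in L$, and the same premise gives the required conclusion. Otherwise $s=us'$. If $s'\notin W_K$, use the induction hypothesis as before. If $s'\in W_K$, then $t$ is not a suffix of $s'$, so $s'$ is a suffix of $t$, and hence of $tz$. Therefore $s'z=z's'$ for some $z'\in K^*$. Now $szy=uz'v$ and $uz'\in L$, so the same premise again suffices. ∎

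Put $\ell_0=2n^2+2$ and $\ell_{k+1}=2(|\mathsf{Ag}|+1)^{n\ell_k}$. Then $\ell_h\le\exp_h(O(n^3))$.

**Lemma 4.** *Let $\alpha$ be a subformula of $\varphi$. If $u$ is a shortest word in $G^+$ with $\alpha\not\Rightarrow_{wu}\beta$, then $|u|\le\ell_h$.*

*Proof.* The *rank* of an overlap $K$ is the largest $k$ for which there is a chain of overlaps $K_0\subsetneq\dots\subsetneq K_k=K$. We show by induction on the rank $k$ of $K$ that every factor $f\in K^*$ of $u$ has length at most $\ell_k$. The lemma is the case $K=G$.

Let $M$ be the number of words of $W_K$ which are factors of $f$. If $|f|\ge2M$, then more than $M$ prefixes of $f$ lie outside $W_K$. Two of them, $t$ and $tz$ with $z\ne\epsilon$, have the same longest suffix in $W_K$. By Lemma 3, deleting $z$ from $u$ preserves unprovability, and the remaining word is in $G^+$ because $t\ne\epsilon$. This contradicts minimality, so $|f|<2M$.

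A word counted by $M$ is a product of at most $n$ pieces, contributed by consecutive slow modalities on a branch of $\varphi$. A box contributes one letter. An operator $C_{G'}$ contributes a nonempty factor of $u$ over $G'\cap K$, which is then an overlap of rank less than $k$. For $k\ge1$, the induction hypothesis gives $M\le(|\mathsf{Ag}|+1)^{n\ell_{k-1}}$.

For $k=0$, only boxes contribute. Under the length convention, a nonempty word is determined by the occurrences of its first and last box, so $M\le n^2+1$. Under the sharing convention, $K$ is a singleton, so $M\le n+1$. ∎

*Proof of the upper bounds in Theorems 1–3.* Theorem 3(1) follows from Proposition 1 and Lemma 4 with $w=\epsilon$.

Let $\varphi\vdash\psi$ be underivable and of size $n$. Generate a refutation $S$ from $(\varphi,\epsilon,\psi)$ by choosing one unprovable premise of each applicable rule instance, with $u$ shortest in the right modal rule. Each step passes to an immediate subformula on one side, so branches have at most $2n$ steps. By Lemma 4, all words have length at most $n\ell_h$, and so each triple is the conclusion of at most $n\ell_h+4$ instances. Thus
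$$|S|\le(n\ell_h+4)^{2n+1}.$$
The model of Lemma 1 has at most $(n\ell_h+1)|S|$ objects and at most as many features. This proves Theorem 2(1).

For $h\ge1$, underivability is in $h$-NEXPTIME: guess $S$ and check that it is a refutation. For $h=0$, Lemma 4 allows us to restrict the right modal rule to premises with $|u|\le\ell_0$. Depth-first proof search then runs in polynomial space. ∎

### A.3 Tests on a queue

Fix a coalition $\Gamma$. *Paths* are the regular expressions
$$\pi::=\epsilon\mid i\mid G^+\mid\pi\pi\mid\pi\cup\pi\qquad(i\in\mathsf{Ag},\ G\in\mathcal G).$$
We write $G^*$ for $\epsilon\cup G^+$, and use nonempty finite sets of words as paths. Extend the notation $[L]$ by
$$[\epsilon]\varphi=\varphi,\qquad[\pi\pi']\varphi=[\pi][\pi']\varphi,\qquad[\pi\cup\pi']\varphi=[\pi]\varphi\wedge[\pi']\varphi.$$
Then $V([\pi]\varphi)=\bigwedge_{u\in\pi}\Box_uV(\varphi)$.

*Tests* are the expressions
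$$T::=\mathbf 1\mid T\cup T\mid T\cap T\mid\pi T\mid T/\pi,$$
where $T/\pi$ requires $\pi\subseteq\Gamma^*$. They denote subsets of $\Gamma^*$, with $\mathbf 1=\{\epsilon\}$ and
$$\pi T=\{uv\in\Gamma^*\mid u\in\pi,\ v\in T\},\qquad T/\pi=\{w\in\Gamma^*\mid wu\in T\text{ for all }u\in\pi\}.$$
Prefix operators bind more tightly than $\cup$ and $\cap$.

We translate each test $T$ into a pair $(\alpha_T,\beta_T)$. In the table, $(\alpha,\beta)$ and $(\alpha',\beta')$ translate $T$ and $T'$, and every use of the first or last line takes a fresh atom.

| Test | Left formula | Right formula |
|---|---|---|
| $\mathbf 1$ | $p$ | $p$ |
| $T\cup T'$ | $\alpha\wedge\alpha'$ | $\beta\vee\beta'$ |
| $T\cap T'$ | $\alpha\wedge\alpha'$ | $\beta\wedge\beta'$ |
| $T/\pi$ | $\alpha$ | $[\pi]\beta$ |
| $\pi T$ | $[\pi]\,(\alpha\vee[\Gamma^*]q)$ | $\beta\vee q$ |

These formulas have $O(|T|)$ distinct subformulas. Only unions inside paths cause duplication. So if the paths along each branch of $T$ contain boundedly many unions in total, the length is also $O(|T|)$.

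**Lemma 5.** *For $w\in\Gamma^*$, we have $w\in T$ iff $\alpha_T\vdash\Box_w\beta_T$ is derivable.*

*Proof.* We use Proposition 1 throughout. The translation contains no constants. Every proof has an axiom at some leaf, so for constant-free formulas:

(a) if $\alpha\Rightarrow_w\beta$, then $\alpha$ and $\beta$ share an atom; and $\top\Rightarrow_w\beta$ never holds.

An induction on proofs, using (a) when the displayed connective is introduced, then gives:

(b) if $\alpha\Rightarrow_w\beta\vee\beta'$ and $\alpha,\beta'$ share no atom, then $\alpha\Rightarrow_w\beta$; and if $\alpha\wedge\alpha'\Rightarrow_w\beta$ and $\alpha',\beta$ share no atom, then $\alpha\Rightarrow_w\beta$.

We now use induction on $T$. The cases $\mathbf 1$ and $T/\pi$ are immediate, and $T\cap T'$ follows from (b). For $T\cup T'$, the last rule in a proof of $\alpha\wedge\alpha'\Rightarrow_w\beta\vee\beta'$ discards one of the four formulas. By (b), we obtain $\alpha\Rightarrow_w\beta$ or $\alpha'\Rightarrow_w\beta'$. The converse is clear.

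For $\pi T$, put $\gamma=\alpha\vee[\Gamma^*]q$. For $v\in\Gamma^*$ we have $[\Gamma^*]q\Rightarrow_vq$. Hence, by (b) and the induction hypothesis,
$$\gamma\Rightarrow_v\beta\vee q\iff\alpha\Rightarrow_v\beta\vee q\iff v\in T.$$
So $w\in\pi T$ implies $[\pi]\gamma\Rightarrow_w\beta\vee q$.

Conversely, let $\delta$ be any formula built from $\gamma$ by conjunctions and modalities. Substituting $\top$ for $q$ makes $\delta$ equivalent to $\top$ and leaves $\beta$ unchanged. By (a), $\delta\Rightarrow_v\beta$ never holds. Now follow a proof of $[\pi]\gamma\Rightarrow_w\beta\vee q$ upwards. Until the left formula becomes $\gamma$, the right formula must remain $\beta\vee q$ or $q$, and no axiom applies. When $\gamma$ is reached, the left rules have removed a prefix $u\in\pi$ from $w=uv$. With either right formula we get $\gamma\Rightarrow_v\beta\vee q$, so $v\in T$. ∎

**Basic tests.** Put $\mathsf{Any}=\Gamma^*\mathbf 1$. For a nonempty finite $Z\subseteq\Gamma^+$, the words with no prefix in $Z$ form a test $\mathsf{Not}(Z)$. Indeed, if $l$ is the greatest length of a word in $Z$, take the union of the tests $u\mathbf 1$ for $|u|<l$ and $u\,\mathsf{Any}$ for $|u|=l$, over all $u\in\Gamma^*$ with no prefix in $Z$. We only use this for bounded $l$.

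**Symbols.** Fix distinct $a,b\in\Gamma$. A *symbol* is a word $ba^jb$ with $j\ge1$, or a letter of $\Gamma\setminus\{a,b\}$. A *text* is a concatenation of symbols. Any occurrence of a symbol as a factor of a text is one of the concatenated symbols, as one sees from the maximal runs of $a$. We use this without further mention.

### A.4 Lower bounds for $h=0$

Take any coalition $\Gamma$ with at least two members. We reduce from the PSPACE-complete problem of evaluating a quantified Boolean formula $Q_1z_1\cdots Q_nz_n\,\theta$, with $\theta$ in negation normal form [16]. Use the symbols $\mathtt 0=bab$, $\mathtt 1=baab$, $s_j=ba^{2j+1}b$ and $r_j=ba^{2j+2}b$. For $e\in\{\mathtt 0,\mathtt 1\}$, put
$$H_j^e=\Gamma^*r_j\,e\,\mathsf{Any},\qquad \mathsf{Ask}_j(T)=\big(T\cup\Gamma^*r_j\,\mathsf{Not}(\{\mathtt 0,\mathtt 1\})\big)/(r_j\Gamma^+).$$
Obtain $T_{n+1}$ from $\theta$ by replacing $z_j,\neg z_j,\wedge,\vee$ with $H_j^{\mathtt 1},H_j^{\mathtt 0},\cap,\cup$. For $j\le n$, put
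$$T_j=\begin{cases}\mathsf{Ask}_j(T_{j+1})&\text{if }Q_j=\forall,\\ \Gamma^+s_j\,\mathsf{Ask}_j(T_{j+1}\cup\mathtt 0H_j^{\mathtt 1}\cup\mathtt 1H_j^{\mathtt 0})&\text{if }Q_j=\exists.\end{cases}$$
Let $\mu_j=s_j\mathtt 0s_j\mathtt 1\cdots s_n\mathtt 0s_n\mathtt 1$, with $\mu_{n+1}=\epsilon$. The following sequent has polynomial length:
$$\alpha_{T_1}\vdash\Box_{\mathtt 0\mu_1}\beta_{T_1}.\tag{1}$$

**Lemma 6.** *Sequent (1) is derivable iff the quantified formula is true.*

*Proof.* Let $w=u\mu_jr_1e_1\cdots r_{j-1}e_{j-1}$, where $u$ is a nonempty text over $\mathtt 0,\mathtt 1,s_1,\dots,s_{j-1}$. We show by downward induction that $w\notin T_j$ whenever $Q_jz_j\cdots Q_nz_n\theta$ is false under the values $e_1,\dots,e_{j-1}$.

For $j=n+1$, note that $w\in H_l^e$ iff $e=e_l$. If $Q_j=\forall$, append $r_je_j$ for a falsifying value $e_j$. If $Q_j=\exists$, removing any prefix in $\Gamma^+s_j$ leaves a word which begins with some $e_j\in\{\mathtt 0,\mathtt 1\}$; append $r_je_j$ to it. In both cases the result is outside $T_{j+1}$ by the induction hypothesis, and visibly outside the other members of the union. So (1) is underivable if the formula is false.

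Conversely, let $\mathbb M$ be a countermodel of (1). For each subtest $T$, let $T^{\mathbb M}$ be the set of $w\in\Gamma^*$ such that $\alpha_T\vdash\Box_w\beta_T$ holds in $\mathbb M$. Soundness gives $T\subseteq T^{\mathbb M}$, and the translation gives
$$T^{\mathbb M}\cup T'^{\mathbb M}\subseteq(T\cup T')^{\mathbb M},\qquad\pi T^{\mathbb M}\subseteq(\pi T)^{\mathbb M},\qquad T^{\mathbb M}/\pi\subseteq(T/\pi)^{\mathbb M}.$$
Hence, if $w\notin\mathsf{Ask}_j(T)^{\mathbb M}$, then $wr_jev'\notin T^{\mathbb M}$ for some $e\in\{\mathtt 0,\mathtt 1\}$ and $v'\in\Gamma^*$. This yields:

(∗) Suppose that $u\mu_jv\notin T_j^{\mathbb M}$, with $u\in\Gamma^+$ and $v\in\Gamma^*$. Then for some $e_j$ if $Q_j=\forall$, and for each $e_j$ if $Q_j=\exists$, there are $u'\in\Gamma^+$ and $v'\in\Gamma^*$ such that $u'\mu_{j+1}v\,r_je_jv'\notin T_{j+1}^{\mathbb M}$.

In the existential case, first remove the prefix ending with the occurrence of $s_j$ in $\mu_j$ that precedes $e_j$. The tests $\mathtt 0H_j^{\mathtt 1}$ and $\mathtt 1H_j^{\mathtt 0}$ then force the appended value to be $e_j$.

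If the formula were true, iterating (∗) along a winning existential strategy would produce a word in $T_{n+1}\setminus T_{n+1}^{\mathbb M}$, which is impossible. ∎

This proves Theorem 1 for $h=0$.

*Proof of Theorem 2(2) for $h=0$.* Apply the construction to the false formula
$$\exists z_1\cdots\exists z_n\,\forall z_{n+1}\cdots\forall z_{2n}\ \bigvee_{j\le n}\big((z_j\wedge\neg z_{n+j})\vee(\neg z_j\wedge z_{n+j})\big).$$
The sequent has length $O(n^2)$. Let $\mathbb M$ be a countermodel, and put $T=T_{2n+1}$.

For each $e\in\{\mathtt 0,\mathtt 1\}^n$, iterating (∗) gives a word $w_ew'_e\notin T^{\mathbb M}$. Here $w_e$ contains the factors $r_je_j$, and $w'_e$ contains factors $r_{n+j}e'_j$, for $j\le n$. Since $w_ew'_e\notin T$, we have $e'=e$. It follows that $w_ew'_f\in T$ whenever $e\ne f$.

As boxes preserve meets, there is a least concept $c_e$ with $V(\alpha_T)\le\Box_{w_e}c_e$. Put $d_e=\Box_{w'_e}V(\beta_T)$. Then $c_e\le d_f$ iff $e\ne f$. Choose an object $a_e$ of $c_e$ and a feature $x_e$ of $d_e$ which are not incident. Then $a_eIx_f$ iff $e\ne f$. So these $2^n$ objects are distinct, and so are these $2^n$ features. ∎

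### A.5 Nested counters

Let $h\ge1$, and let $K_0\subsetneq\dots\subsetneq K_h$ be a chain witnessing the value of $h$. Under either convention, $K_1,\dots,K_h$ are overlaps of $\mathcal G$ itself, as they are not singletons. Choose:

* a coalition $\Gamma\supseteq K_h$, and agents $a\in K_0$ and $b\in K_1\setminus K_0$;
* for $1\le k<h$, an agent $c_k\in K_{k+1}\setminus K_k$ and a coalition $G_k\supseteq K_k$ with $c_k\notin G_k$;
* under the length convention, also a coalition $G_0\supseteq K_0$ with $b\notin G_0$.

Among the symbols $ba^jb$, reserve disjoint sets of *digits* $D_0,\dots,D_{h-1}$, each a copy of $\{00,01,10,11\}$. Reserve further symbols $r_0,\dots,r_{h-1},r',r''$ as *tags*.

**Codes.** Let $n\ge 1$ and $N_k=\exp_k(n)$. At level $k<h$ we encode numbers $m<N_{k+1}$, with arithmetic modulo $N_{k+1}$; the largest such number is written $\max$. For $i<N_k$, let $d_k(m,i)\in D_k$ consist of bit $i$ of $m$ and bit $i$ of $m+1$, bit 0 being least significant. The *$k$-code* of $m$ is
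$$\langle m\rangle_0=d_0(m,0)\cdots d_0(m,n-1),\qquad
\langle m\rangle_k=\Big(\prod_{i=0}^{N_k-1}d_k(m,i)\,\langle i\rangle_{k-1}\Big)c_k\quad(k\geq1).$$
Put $F(10)=\{01,10\}$, and $F(d)=\{00,11\}$ for the other digits. By the carry rule, a sequence of $N_k$ digits comes from a number iff its first digit lies in $F(10)$ and each digit following a digit $d$ lies in $F(d)$.

Each of the five *basic relations*
$$m=m',\qquad m=m'+1,\qquad m=m'-1,\qquad m=0,\qquad m=\max$$
has the form "$(d_k(m,i),d_k(m',i))\in\rho$ for all $i<N_k$", for a suitable nonempty $\rho\subsetneq D_k^2$.

**Navigation.** Let $E$ be the path $bG_0^+b$ under the length convention, and the path $D_0$ under the sharing convention. This is the only difference between the two constructions. Put $\sigma_0=E^n$, and $\sigma_k=G_k^+c_k$ for $k\ge1$. A word beginning with $\langle m\rangle_k$ has the following properties.

* Its only prefix in $\sigma_k$ is $\langle m\rangle_k$.
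* If $k=0$ and $i\le n$, its only prefix in $E^i$ consists of the first $i$ digits.
* If $k\ge1$ and $d\in D_k$, its prefixes in $G_k^*d$ are exactly those ending with a digit $d_k(m,i)=d$ of that code.

For $k\ge1$, these hold because the final $c_k$ is the only letter of the code outside $G_k$.

**Specifications.** Let $r$ be a tag other than $r_0,\dots,r_{k-1}$. A *$(k,r)$-pair with values $(m,m')$* is a word
$$\langle m\rangle_k\,u\,r\,\langle m'\rangle_k\,v\qquad(u,v\in\Gamma^*).$$
It is *clean* if $u$ and $v$ are texts without $r,r_0,\dots,r_{k-1}$. A test *checks* a relation $P$ at $(k,r)$ if it contains every $(k,r)$-pair whose values satisfy $P$, and no clean $(k,r)$-pair whose values violate $P$.

**Lemma 7.** *For every $k<h$ there are the following tests, of size $O(n^2)$.*

1. *For each tag $r\notin\{r_0,\dots,r_{k-1}\}$ and each basic relation $P$, tests $\mathsf{Is}_k^r(P)$ and $\mathsf{Is}_k^r(\neg P)$ which check $P$ and $\neg P$ at $(k,r)$.*
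2. *A test $\mathsf{Bad}_k$ which contains every word of $\Gamma^*$ not beginning with a $k$-code, and contains no word $\langle m\rangle_kv$ in which $v$ is a text without $r_0,\dots,r_{k-1}$.*

*Under the length convention, the paths along each branch of these tests contain boundedly many unions.*

*Proof.* We use induction on $k$. We first record three constructions which are available once the lemma holds at level $k$. For $r\notin\{r_0,\dots,r_{k-1}\}$, put
$$\forall_kr.T=(T\cup\Gamma^*r\,\mathsf{Bad}_k)/(r\Gamma^+).$$
Item 2 gives two implications.

* If $wr\langle i\rangle_kv\in T$ for all $i$ and all $v\in\Gamma^*$, then $w\in\forall_kr.T$.
* If $w\in\forall_kr.T$ is a text without $r,r_0,\dots,r_{k-1}$, then $wr\langle i\rangle_k\in T$ for all $i$.

Next, put
$${\downarrow_k}r.T=\forall_kr.\big(T\cup\mathsf{Is}_k^r(m\ne m')\big).$$
For words $w$ beginning with $\langle j\rangle_k$, item 1 shows that the same two implications hold for ${\downarrow_k}r.T$, with "all $i$" replaced by "$i=j$". Thus this operator copies the first code to the end of the queue, much as the binder of hybrid logic stores the current point.

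Finally, if $P$ mentions only $m$, put $\mathsf{Is}_k(P)={\downarrow_k}r_k.\mathsf{Is}_k^{r_k}(P)$. This test contains $\langle m\rangle_kv$ whenever $P(m)$ holds. The converse holds when $v$ is a text without $r_0,\dots,r_k$.

*Level 0.* Let $P$ be given by $\rho$, and let $\bar\rho$ be the complement of $\rho$. Put
$$U_i(\rho)=\bigcup_{(d,e)\in\rho}E^id\,\Gamma^*r\,E^ie\,\mathsf{Any},\qquad
\mathsf{Is}_0^r(P)=\bigcap_{i<n}U_i(\rho),\qquad\mathsf{Is}_0^r(\neg P)=\bigcup_{i<n}U_i(\bar\rho),$$
$$\mathsf{Bad}_0=\mathsf{Not}(F(10))\cup\bigcup_{i<n-1}\ \bigcup_{d\in D_0}E^id\,\mathsf{Not}(F(d)).$$
A pair lies in $U_i(\rho)$ if its two digits at position $i$ are related by $\rho$. The converse holds for clean pairs, in which $r$ occurs once. This gives item 1. Item 2 is the carry rule.

*Level $k\ge1$, item 1.* Write $s=r_{k-1}$. Omitted subscripts on $\forall$, $\downarrow$, $\mathsf{Is}$ and $\sigma$ are $k-1$. For $d\in D_k$, put
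$$\mathsf{Dig}(d)=G_k^*\,d\ \mathsf{Is}^s(m=m').$$
Consider a word $\langle m\rangle_k\,u\,s\,\langle i\rangle_{k-1}v$. Removing a prefix in $G_k^*d$ amounts to choosing a position $j$ with $d_k(m,j)=d$, and leaves a $(k-1,s)$-pair with values $(j,i)$. Hence the word lies in $\mathsf{Dig}(d)$ if $d=d_k(m,i)$. The converse holds if $u,v$ are texts without $r_0,\dots,r_{k-1}$, since the remaining pair is then clean. Define
$$\mathsf{Is}_k^r(P)=\forall s.\bigcup_{(d,e)\in\rho}\big(\mathsf{Dig}(d)\cap\Gamma^*r\,\mathsf{Dig}(e)\big),\qquad
\mathsf{Is}_k^r(\neg P)=\bigcup_{(d,e)\in\bar\rho}G_k^*\,d\ {\downarrow}s.\,\Gamma^*r\,\mathsf{Dig}(e).$$

Take a $(k,r)$-pair with values $(m,m')$. If $P$ holds, the pair lies in the first test: for each appended position $i$, choose $d=d_k(m,i)$ and $e=d_k(m',i)$. If $P$ fails at position $i$, the pair lies in the second test: remove the prefix ending with $d_k(m,i)$, copy $\langle i\rangle_{k-1}$, and read $d_k(m',i)$ after $r$.

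Suppose now that the pair is clean. Then it contains none of $r_0,\dots,r_{k-1}$ and contains $r$ once, so the converse implications for $\forall$, $\downarrow$ and $\mathsf{Dig}$ apply. Membership in the first test gives $(d_k(m,i),d_k(m',i))\in\rho$ for every $i$. Membership in the second gives a position at which this fails.

*Level $k\ge1$, item 2.* With digits taken in $D_k$, define
$$\mathsf{Bad}_k=\mathsf{Not}(F(10))\ \cup\ D_k\,\mathsf{Is}(m\ne0)\ \cup\bigcup_{d\in D_k}G_k^*\,d\,\big(\mathsf{Bad}_{k-1}\cup B_1\cup B_2(d)\cup B_3\big),$$
where
$$\begin{aligned}B_1&=\mathsf{Is}(m=\max)\cap\sigma\,\mathsf{Not}(\{c_k\}),\\ B_2(d)&=\mathsf{Is}(m\ne\max)\cap\sigma\,\mathsf{Not}(F(d)),\\ B_3&={\downarrow}s.\,\sigma D_k\,\mathsf{Is}^s(m\ne m'+1).\end{aligned}$$

Let $w=\langle m\rangle_kv$, where $v$ is a text without $r_0,\dots,r_{k-1}$. Then $w$ is outside the first two members of the union. Removing a prefix in $G_k^*d$ leaves a text beginning with one of the addresses $\langle i\rangle_{k-1}$ of the code, so this text is outside $\mathsf{Bad}_{k-1}$. If $i=\max$, the address is followed by $c_k$. Otherwise it is followed by a digit in $F(d)$ and then by $\langle i+1\rangle_{k-1}$. In both cases the text is outside $B_1$, $B_2(d)$ and $B_3$. Hence $w\notin\mathsf{Bad}_k$.

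Conversely, let $w\in\Gamma^*\setminus\mathsf{Bad}_k$. It begins with some $d_0\in F(10)$. By the clause $\mathsf{Bad}_{k-1}$, a $(k-1)$-code follows, and by the second member of the union it is $\langle0\rangle_{k-1}$. Suppose that $w$ begins with
$$d_0\langle0\rangle_{k-1}\cdots d_i\langle i\rangle_{k-1}.$$
This prefix lies in $G_k^*$. If $i<\max$, then $B_2(d_i)$ forces a next digit $d_{i+1}\in F(d_i)$, the clause $\mathsf{Bad}_{k-1}$ forces a code after it, and $B_3$ forces that code to be $\langle i+1\rangle_{k-1}$. If $i=\max$, then $B_1$ forces $c_k$ to follow. By the carry rule, $w$ begins with a $k$-code.

*Size.* The tests of level 0 have size $O(n^2)$. Each further level uses boundedly many tests of the previous level and boundedly many paths of size $O(n)$. Under the length convention $E$ contains no union, which gives the last assertion. ∎

### A.6 Lower bounds for $h\ge1$

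A *domino system* is a finite set $\Theta$ of tiles with horizontal and vertical compatibility relations. A *tiling* of side $N$ with initial condition $t_0\cdots t_{l-1}$ is a map $\tau:(\mathbb Z/N)^2\to\Theta$ which respects both relations and has $\tau(j,0)=t_j$ for $j<l$. We use the following consequence of [2, Theorem 6.1.2].

> For each language in $h$-NEXPTIME there are a domino system and a polynomial-time map from inputs to pairs $(1^n,t_0\cdots t_{l-1})$, with $1\le l\le n$, such that an input belongs to the language iff there is a tiling of side $\exp_h(n)$ with that initial condition.

Fix such a system, and represent its tiles by new symbols $ba^jb$. Put $N=N_h$. All omitted subscripts are now $h-1$. A *cell* is a word $t\langle i\rangle\langle j\rangle$ with $t\in\Theta$. The *table* of a map $\tau$ is the concatenation of the cells $\tau(i,j)\langle i\rangle\langle j\rangle$ in the order $(0,0),(1,0),\dots,(N-1,0),(0,1),\dots,(N-1,N-1)$.

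Let $\mathsf{Wrong}$ be the union of the following tests.

1. $t_0\sigma\sigma\cdots t_{j-1}\sigma\sigma\,\mathsf{Not}(\{t_j\})$, for $0\le j<l$.
2. $\Gamma^*\Theta\,(\mathsf{Bad}\cup\sigma\,\mathsf{Bad})$.
3. $\Theta\,\big(\mathsf{Is}(m\ne0)\cup\sigma\,\mathsf{Is}(m\ne0)\big)$.
4. $\Gamma^*\Theta\,\big((\mathsf{Is}(m\ne\max)\cup\sigma\,\mathsf{Is}(m\ne\max))\cap\sigma\sigma\,\mathsf{Not}(\Theta)\big)$.
5. $\Gamma^*\Theta\ {\downarrow}r'.\,\sigma\sigma\Theta\,\mathsf{Is}^{r'}(m\ne m'+1)$.
6. $\Gamma^*\Theta\,\big(\mathsf{Is}(m\ne\max)\cap\sigma\,{\downarrow}r'.\,\sigma\Theta\sigma\,\mathsf{Is}^{r'}(m\ne m')\big)$.
7. $\Gamma^*\Theta\,\big(\mathsf{Is}(m=\max)\cap\sigma\,{\downarrow}r'.\,\sigma\Theta\sigma\,\mathsf{Is}^{r'}(m\ne m'+1)\big)$.
8. $\Gamma^*t\ {\downarrow}r'.\,\sigma\,{\downarrow}r''.\,\Gamma^*t'\,\big(\mathsf{Is}^{r'}(m=m'+\delta)\cap\sigma\,\mathsf{Is}^{r''}(m=m'+\delta')\big)$, for each $(\delta,\delta')\in\{(\pm1,0),(0,\pm1)\}$ and each pair of tiles such that $t'$ is forbidden at displacement $(\delta,\delta')$ from $t$.

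**Lemma 8.** *The table of a tiling with the given initial condition is not in $\mathsf{Wrong}$. Conversely, every word of $\Gamma^*\setminus\mathsf{Wrong}$ begins with such a table.*

*Proof.* A table is a text without tags, and removing a prefix in $\Gamma^*\Theta$ leaves a text beginning with the two coordinates of a cell. All pairs which arise by copying coordinates are clean. By Lemma 7, a table is therefore never in tests 2–7. It is in test 1 only if the initial condition fails, and in test 8 only if two adjacent cells are incompatible. This proves the first claim.

Now let $w\in\Gamma^*\setminus\mathsf{Wrong}$. We use only those directions of Lemma 7 and of the derived operators which do not require cleanliness. By test 1, $w$ begins with a tile. By test 2, every occurrence of a tile begins a cell. By test 3, the first cell has coordinates $(0,0)$. By test 4, a cell with coordinates other than $(\max,\max)$ is immediately followed by another cell. By tests 5–7, that cell has the next coordinates in our order.

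So $w$ begins with the table of some map $\tau$, and test 1 gives the initial condition. If two adjacent cells were incompatible, choosing the earlier one for $t$ and the later one for $t'$ would put $w$ in test 8. Hence $\tau$ is a tiling. ∎

*Proof of the lower bound in Theorem 1 for $h\ge1$.* Let $(\alpha,\beta)$ translate $\mathsf{Wrong}$. This test has polynomial size, and under the length convention its branches contain boundedly many path unions. So $(\alpha,\beta)$ is computable in polynomial time under either convention. By Proposition 1 and Lemmas 5 and 8,
$$\alpha\vdash C_\Gamma\beta\text{ is derivable}\iff\Gamma^+\subseteq\mathsf{Wrong}\iff\text{there is no tiling}.$$
Hence derivability is co-$h$-NEXPTIME-hard. ∎

*Proof of Theorem 3(2).* Take a single tile, compatible with itself, and $l=1$. The resulting formulas $\alpha_n,\beta_n$ have size $O(n^2)$. A tiling exists, so $\alpha_n\vdash C_\Gamma\beta_n$ is not derivable. Its table has more than $N=\exp_h(n)$ letters. So every $w\in\Gamma^+$ with $|w|\le N$ lies in $\mathsf{Wrong}$, and $\alpha_n\vdash\Box_w\beta_n$ is derivable. ∎

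*Proof of Theorem 2(2) for $h\ge1$.* Use the same sequent, and consider a model with at most $N$ objects or at most $N$ features. Put
$$\gamma_j=\bigwedge\{\Box_wV(\beta_n)\mid w\in\Gamma^+,\ |w|\le j\},\qquad\text{so that}\qquad\gamma_{j+1}=\bigwedge_{i\in\Gamma}\Box_i\big(V(\beta_n)\wedge\gamma_j\big).$$
This sequence decreases, and is constant from its first repetition. A chain of concepts in the model has at most $N$ strict steps, so $\gamma_N=V(C_\Gamma\beta_n)$. By Theorem 3(2) and soundness, $V(\alpha_n)\le\gamma_N$. Hence the model is not a countermodel. ∎
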